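# ABNORMAL PONTRYAGIN EXTREMALS WITH POLYNOMIAL DATA: COUNTEREXAMPLES TO THE SARD CONJECTURE

Claude

*Autonomous unpublished manuscript*

## Abstract

For a state constrained elliptic problem, Bonnans proved that optimal controls satisfy Pontryagin's principle in qualified form for almost all levels of the constraint. We show that statements of this type do not extend from optimal controls to all extremals, even for polynomial data. We construct an autonomous polynomial system of seven elliptic equations on a ball whose abnormal levels fill an interval. Carrying the idea over to ordinary differential equations, we disprove the Sard conjecture for endpoint maps. There are three polynomial, bracket generating vector fields on $\mathbb R^8$ for which any two points are joined by a singular curve. There is also a Carnot group, of rank 7 and step 6, in which the endpoints of the singular curves starting at the identity cover a nonempty open set. The version of the conjecture restricted to length minimizing curves is not addressed.

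## 1 Introduction

This paper is concerned with the set of constraint values at which Pontryagin's principle has an unqualified, or abnormal, multiplier. Consider first the system

$$
\begin{cases}-\Delta y=f(y(x),u(x))\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\\ u(x)\in K,\qquad g(y(x))\le M .\end{cases}\tag{1}
$$

For a scalar monotone equation, Bonnans [6] proved that for almost all $M$ every optimal control satisfies Pontryagin's principle with a nonzero weight on the cost (see also [7]). The proof combines the monotonicity of the optimal value in $M$ with Clarke's exact penalization [8]. It gives no information on extremals that are not optimal.

Assume that $K$ is convex and that $f$ is affine in $u$. Call the level $M$ *abnormal* if there are a feasible control $\bar u$ and a probability measure $\lambda$, carried by $\{g(y_{\bar u})=M\}$, such that the derivative of $u\mapsto\int g(y_u)\,d\lambda$ at $\bar u$ is nonnegative in all admissible directions. This is Pontryagin's principle with the cost removed. Abnormal levels are the critical values of $u\mapsto\max g(y_u)$, so one may hope that the words "almost all" in [6] reflect a theorem of Sard type. The hope seems strongest for polynomial data, since a finite dimensional system of polynomial inequalities has only finitely many such levels [5].

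It is pointed out in [6] that the method also applies to ordinary differential equations. In that setting our question is a classical one. Let $X_1,\dots,X_r$ be smooth, pointwise independent vector fields on a manifold, whose iterated brackets span every tangent space. Consider

$$
\dot q=\sum_{i=1}^r u_i(t)X_i(q),\qquad q(0)=q_0,\qquad u\in L^2(0,1;\mathbb R^r).\tag{2}
$$

A trajectory is *singular* if its control is a critical point of the endpoint map $u\mapsto q(1)$. Equivalently, the terminal constraint has an abnormal multiplier. Let $\operatorname{Abn}(q_0)$ be the set of critical values. The *Sard conjecture* asserts that $\operatorname{Abn}(q_0)$ has measure zero; see [13, Section 10.2] and [1, Problem III]. In [1] Agrachev also asks whether an endpoint map must have at least one regular value.

We answer all these questions in the negative. The underlying idea goes back to Kupka [10]: infinitely many independent choices, made at smaller and smaller scales, can produce an interval of critical values. In his example the scales are written into the coefficients. This cannot be done with finitely many polynomial data, so the extremal must generate the scales itself. We arrange this by using some controls as Lagrange multipliers for a self-similar motion. Section 3 carries this out for (1). Section 4 turns curves with infinitely many switchings into singular curves by means of squared slack variables. Sections 5 and 6 treat a Carnot group, where the scales are generated by a dense group of symplectic maps.

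Previous results on the conjecture are positive ones. A strong form holds for analytic data in dimension three [2], and singular curves of minimal rank are treated in [3] under a splitting hypothesis. For Carnot groups the conjecture is known in step two and in further classes [11], including rank 2 with step 4 and rank 3 with step 3 [4]. Lerario, Rizzi and Tiberio [12] prove it in Carnot groups for restricted classes of very regular controls. They also study examples of Kupka type for abstract polynomial maps. The endpoints of minimizing singular curves form a nowhere dense set [15, 1]. We know of no earlier counterexample, even with $C^\infty$ data.

Some features of our curves have appeared elsewhere. Spiralling singular curves are constructed in [9], and Cantor families of extremals through one point are found in [16]. Piecewise linear Hamiltonian motions resembling those of Section 5 occur in the theory of fictitious play [14]. Our proofs do not use these works.

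## 2 Statement of the main results

A *Carnot group* of step $s$ is a simply connected Lie group whose Lie algebra has a decomposition $\mathfrak g_1\oplus\dots\oplus\mathfrak g_s$ with $[\mathfrak g_1,\mathfrak g_i]=\mathfrak g_{i+1}$, $\mathfrak g_s\ne0$ and $\mathfrak g_{s+1}=0$. Its rank is $\dim\mathfrak g_1$. The fields in (2) are then a left invariant basis of $\mathfrak g_1$.

Let $U$ be the space of dimension 13 with basis $T,Z_1,\dots,Z_6,Y_1,\dots,Y_6$. Let $\mathfrak n=U\oplus\Lambda^2U$ be the free two step nilpotent Lie algebra over $U$. For $j=1,\dots,6$ define a derivation $D_j$ of $\mathfrak n$ by

$$
D_jT=Z_j,\qquad D_jZ_j=2Y_j,
$$

with $D_j=0$ on the other basis vectors of $U$. These derivations commute, so we may form

$$
\mathfrak g:=\operatorname{span}(D_1,\dots,D_6)\ltimes\mathfrak n .
$$

Give degree 1 to $T$ and the $D_j$, degree 2 to the $Z_j$, and degree 3 to the $Y_j$. Then $\mathfrak g$ is graded and is generated by its elements of degree 1. The associated group $G$ is a Carnot group of rank 7, step 6 and dimension $6+13+78=97$.

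**Theorem 1** *In the Carnot group $G$, the set of endpoints of the singular curves starting at the identity has nonempty interior.*

**Theorem 2** *There are three polynomial vector fields on $\mathbb R^8$, pointwise independent and bracket generating, such that $\operatorname{Abn}(q_0)=\mathbb R^8$ for every $q_0$. Thus none of the corresponding endpoint maps has a regular value.*

**Theorem 3** *Let $\Omega$ be the unit ball of $\mathbb R^n$, $n\ge1$, and let $g(y)=y_7$. There are a polynomial map $f:\mathbb R^7\times\mathbb R^5\to\mathbb R^7$, affine in $u$, a cube $K\subset\mathbb R^5$ and a number $M_0>0$ with the following properties.*

*(i) Each component of $f$ depends only on $u$ and on the preceding components of $y$, so the state equation is uniquely solvable.*

*(ii) Every $M\in(0,M_0]$ is an abnormal level of (1), although a strictly feasible control exists at that level.*

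**Remark 1** The singular curves that we construct have bounded controls, constant on each of countably many intervals. We do not claim that they minimize length, so the minimizing Sard conjecture is unaffected. Likewise, Theorem 3 concerns systems and extremals, and does not conflict with [6]. We have not tried to minimize the dimensions, the ranks or the step.

## 3 Abnormal levels of an elliptic system

We use the following classical fact twice.

**Lemma 1** *Let $c_k>0$, $k\ge0$, be summable, with $c_{k+1}\ge c_k/2$. Then every number in $[0,\sum c_k]$ equals $\sum\epsilon_kc_k$ for some $\epsilon_k\in\{0,1\}$.*

**Proof** We have $c_k\le\sum_{j>k}c_j$. Take $\epsilon_k=1$ exactly when the current remainder is at least $c_k$. By induction, the remainder after step $k$ lies in $[0,\sum_{j>k}c_j]$. □

**Proof of Theorem 3** Set

$$
m=n+4,\qquad\gamma=m+i\nu,\qquad\kappa=\gamma(\gamma+n-2),\qquad\rho=e^{-\pi/\nu},
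$$

where $\nu>0$ is so large that $\rho^{6m+n}\ge1/2$. The states are $r,\sigma,z\in\mathbb R$ and $\eta,\xi\in\mathbb C$. The controls are $u_1,u_3\in\mathbb C$ and $u_2\in\mathbb R$. With $\ell:=\operatorname{Im}\xi$, the equations are

$$
\begin{gathered}
\Delta r=2n,\qquad\Delta\eta=u_1,\qquad\Delta\xi=\eta,\qquad\Delta\sigma=u_2,\\
-\Delta z=\sigma^2(3\ell^2-2\sigma)+\operatorname{Re}\big(u_3(r\eta-\kappa\xi)\big).
\end{gathered}\tag{3}
$$

On $\partial\Omega$ we prescribe $(r,\eta,\xi,\sigma,z)=(1,\kappa,1,0,0)$. Subtracting these constants gives a system of the form (1) that satisfies (i). For every control, $r=|x|^2$.

Let $\epsilon(x)=\epsilon_k\in\{0,1\}$ on the annulus $A_k=\{\rho^{k+1}<|x|<\rho^k\}$, $k\ge0$. Take

$$
\xi=|x|^\gamma,\qquad\eta=\kappa|x|^{\gamma-2},\qquad\sigma=\epsilon\,\ell^2 .
$$

Here $\ell=|x|^m\sin(\nu\log|x|)$, so $\ell^2$ vanishes together with its gradient on each $\partial A_k$. Hence these states correspond to controls $u_1,u_2$ that are bounded independently of $\epsilon$.

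Since $r\eta=\kappa\xi$, we get $-\Delta z=\epsilon\ell^6\ge0$ for every choice of $u_3$. Thus $z$ is radial and attains its maximum at $0$. Let $\mathcal G$ be the Green function of $\Omega$ with pole at $0$. Then

$$
z(0)=\sum_k\epsilon_kc_k,\qquad c_k:=\int_{A_k}\mathcal G\,\ell^6 .
$$

As $\mathcal G$ is radially decreasing, $c_{k+1}\ge\rho^{6m+n}c_k\ge c_k/2$. By Lemma 1, $z(0)$ takes every value in $[0,M_0]$, where $M_0:=\sum c_k$. The choice $\epsilon=0$ is strictly feasible for every $M>0$.

It remains to choose $u_3$ so that the derivative of $z(0)$ with respect to the control vanishes. The level $z(0)$ is then abnormal, with $\lambda$ the Dirac mass at $0$. In this derivative, the coefficients $6\sigma(\ell^2-\sigma)$ of $\delta\sigma$ and $r\eta-\kappa\xi$ of $\delta u_3$ are zero. Writing $q:=\mathcal G\,r\,u_3$, we are left with

$$
\delta z(0)=\int_\Omega6\,\mathcal G\epsilon\ell^5\operatorname{Im}\delta\xi+\operatorname{Re}\int_\Omega\Big(q\,\Delta\delta\xi-\frac{\kappa q}{|x|^2}\,\delta\xi\Big).
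$$

This vanishes identically if $q\in W^{2,\infty}(\Omega)$ solves

$$
\Delta q-\kappa|x|^{-2}q=\Phi:=6i\,\mathcal G\epsilon\ell^5\ \text{ in }\Omega,\qquad q=0\ \text{ on }\partial\Omega .\tag{4}
$$

Put $t=|x|$. We have $c(1-t)\le\mathcal G\le Ct^{1-n}$ with $c>0$, so $|\Phi|\le Ct^{5m+1-n}$. Define

$$
q_0(t)=\frac1{2\gamma+n-2}\int_0^t\Big[(t/s)^{\gamma}-(t/s)^{2-n-\gamma}\Big]\Phi(s)\,s\,ds,\qquad q=q_0-q_0(1)\,t^\gamma .
$$

Then $q$ solves (4), and $|q^{(j)}(t)|\le Ct^{m-j}$ for $j=0,1,2$, uniformly in $\epsilon$. Since also $q(1)=0$, the control $u_3=q/(\mathcal G t^2)$ is bounded uniformly in $\epsilon$. A large enough cube $K$ contains the values of all these controls. □

## 4 Broken extremals and their regularization

Let $V_1,\dots,V_J$ be smooth vector fields on $\mathbb R^d$, and set $h_j(x,p)=\langle p,V_j(x)\rangle$. A *$j$-leg* of duration $t\in\mathbb R$ is obtained by following

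$$
\dot x=V_j(x),\qquad\dot p=-\partial_xh_j(x,p)
$$

for time $t$, starting at a point where $h_j=0$. Then $h_j$ vanishes along the whole leg. No condition is imposed on the other functions $h_i$.

A *broken extremal* is a continuous curve $(x,p)$ made of finitely many pieces, each of one of the following kinds:

- a leg;
- an infinite sequence of consecutive legs, with durations $O(\theta^k)$ for some $\theta<1$, together with its limit point;
- such a sequence traversed backwards.

Let $\varphi_1,\dots,\varphi_J$ be homogeneous polynomials on $\mathbb R^m$ of a common degree $D\ge2$. Assume that there are vectors $e_1,\dots,e_J\in\mathbb R^m$ with

$$
\varphi_j(e_j)=1,\qquad\varphi_i(e_j)=0\ \text{ and }\ \nabla\varphi_i(e_j)=0\quad(i\ne j).\tag{5}
$$

We consider the following system of type (2), with controls $u\in\mathbb R$ and $v\in\mathbb R^m$:

$$
\dot x=u\sum_j\varphi_j(y)V_j(x),\qquad\dot\tau=u,\qquad\dot y=v .\tag{6}
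$$

**Proposition 1** *Suppose that a broken extremal joins $(x^0,p^0)$ to $(x^1,p^1)$, with $p^1\neq0$. Let $y^0,y^1$ satisfy*

$$
\sum_j\varphi_j(y^i)\,h_j(x^i,p^i)=0,\qquad i=0,1.\tag{7}
$$

*Then, for all $\tau^0,\tau^1$, a singular curve of (6) joins $(x^0,\tau^0,y^0)$ to $(x^1,\tau^1,y^1)$.*

**Proof** Replace each $j$-leg of duration $t\ne0$ by three moves, where $\varepsilon:=|t|^{1/(D+1)}$.

1. With $u=0$, move $y$ along the segment from $0$ to $\varepsilon e_j$.
2. With $v=0$, apply a constant control $u$ whose integral is $t\varepsilon^{-D}$.
3. With $u=0$, move $y$ back to $0$ along the same segment.

By (5), $x$ follows the given leg. The three moves contribute $O(\varepsilon)$ to $\int(|u|+|v|)$, and these contributions are summable over all legs.

Before all these moves, take $y$ from $y^0$ to $0$ along a segment, with $u=0$. After them, adjust $\tau$ while $y=0$. Finally take $y$ from $0$ to $y^1$ along a segment, with $u=0$. The total length is finite, so we can parametrize the curve on $[0,1]$ with bounded controls.

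Let $p$ accompany $x$ along the broken extremal. The pair $(x,p)$ is continuous. Outside a countable set of times it satisfies (6) and $\dot p=-u\sum_j\varphi_j(y)\partial_xh_j$, so it is Lipschitz. Moreover,

$$
\sum_j\varphi_j(y)h_j=0,\qquad u\sum_jh_j\nabla\varphi_j(y)=0\qquad\text{a.e.}\tag{8}
$$

During the moves attached to a $j$-leg, this follows from (5) and $h_j=0$. On the first and last segments it follows from (7), homogeneity and $u=0$. At $y=0$ it follows from $D\ge2$.

For any variation of the controls, the linearized equation now gives

$$
\frac d{dt}\langle p,\delta x\rangle=\delta u\sum_j\varphi_j(y)h_j+u\sum_jh_j\nabla\varphi_j(y)\cdot\delta y=0 .
$$

Hence the nonzero covector $(p^1,0,0)$ annihilates the range of the derivative of the endpoint map. □

We apply this on $\mathbb R^5$, with $x=(a,b,w_1,w_2,w_3)$ and $p=(\alpha,\beta,\mu_1,\mu_2,\mu_3)$. Let $\rho=3/4$. The $J=14$ fields are $\partial_a$, $\partial_b$ and, for $i=1,2,3$,

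$$
P_i=\partial_b+a\,\partial_{w_i},\quad C_i=(b-a)\partial_{w_i},\quad C_i'=(b-\rho a)\partial_{w_i},\quad C_i''=(b-1)\partial_{w_i}.
$$

The last three play the role that $u_3$ had in (3). We use them only where they vanish, so they change the costate without moving the state.

**Lemma 2** *For all $x^0,x^1\in\mathbb R^5$ and $\mu\in\mathbb R^3$, there is a broken extremal from $x^0$ to $x^1$ with $p=(0,0,\mu)$ at both ends.*

**Proof** The vector $\mu$ is constant on all legs. When $\alpha=\beta=0$, legs of $\partial_a$ and $\partial_b$ move $(a,b)$ arbitrarily and leave $w$ and $p$ unchanged. Broken extremals can be reversed, concatenated, and translated in $w$. It therefore suffices to fix $i$ and to go from $(a,b)=(0,0)$ to $(1,1)$, with $\alpha=\beta=0$ at both ends, while increasing $w_i$ by any prescribed amount in $[0,4/7]$ and leaving the other components of $w$ fixed.

We treat $\mu_i=1$. In the general case one keeps the same durations and multiplies $(\alpha,\beta)$ by $\mu_i$. The legs of duration $t$ act as follows.

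| field | condition | change of $(\alpha,\beta)$ | change of $w_i$ |
|---|---|---|---|
| $\partial_a$ | $\alpha=0$ | $(0,0)$ | $0$ |
| $\partial_b$ | $\beta=0$ | $(0,0)$ | $0$ |
| $P_i$ | $\beta=-a$ | $(-t,0)$ | $at$ |
| $C_i$ | $b=a$ | $(t,-t)$ | $0$ |
| $C_i'$ | $b=\rho a$ | $(\rho t,-t)$ | $0$ |
| $C_i''$ | $b=1$ | $(0,-t)$ | $0$ |

Given $\epsilon_k\in\{0,1\}$, $k\ge0$, put

$$
W_k=(1-\rho)\sum_{l\ge k}\epsilon_l\rho^{2l},\qquad\beta_k=-2\rho^{-k}W_k=O(\rho^k).
$$

Stage $k$ starts at $a=b=\rho^{k+1}$ with $(\alpha,\beta)=(0,\beta_{k+1})$, and consists of four legs.

1. Follow $\partial_a$ until $a=\rho^k$. Now $b=\rho a$.
2. Follow $C'_i$ for time $\beta_{k+1}+\epsilon_k\rho^k$. Now $\beta=-\epsilon_ka$ and $\alpha=\rho\beta_{k+1}+\epsilon_k\rho^{k+1}$.
3. Follow $\partial_b$ if $\epsilon_k=0$, or $P_i$ if $\epsilon_k=1$, until $b=\rho^k$. This subtracts $\epsilon_k(1-\rho)\rho^k$ from $\alpha$ and adds $W_k-W_{k+1}$ to $w_i$.
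4. Follow $C_i$ until $\alpha=0$.

The last leg preserves $\alpha+\beta$. The stage therefore ends at $a=b=\rho^k$ with

$$
\alpha=0,\qquad\beta=\rho\beta_{k+1}-2(1-\rho)\epsilon_k\rho^k=\beta_k .
$$

All its durations are $O(\rho^k)$. Taken in order of decreasing $k$, the stages form a broken extremal issuing from $a=b=\alpha=\beta=0$. It ends at $a=b=1$, where a leg of $C_i''$ restores $\beta=0$. The total increase of $w_i$ is $W_0$. Since $\rho^2>1/2$, Lemma 1 shows that $W_0$ can be any number in $[0,4/7]$. □

**Proof of Theorem 2** Use the fourteen fields above, with $m=2$, $e_j=(1,j)$ and

$$
\varphi_j(y)=\prod_{1\le i\le14,\ i\ne j}\Big(\frac{y_2-iy_1}{j-i}\Big)^2 .
$$

Condition (5) holds, with $D=26$. System (6) is given by three pointwise independent polynomial fields on $\mathbb R^5\times\mathbb R\times\mathbb R^2$:

$$
X_1=\partial_{y_1},\qquad X_2=\partial_{y_2},\qquad X_3=\partial_\tau+\sum_j\varphi_j(y)V_j .
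$$

The $\varphi_j$ are linearly independent. Hence the brackets of $X_3$ with $D$ factors taken from $X_1,X_2$ span all the $V_j$. Since $[\partial_b,C_i'']=\partial_{w_i}$, the three fields are bracket generating.

Let $(x^0,\tau^0,y^0)$ and $(x^1,\tau^1,y^1)$ be any two points. With $p^0=p^1=(0,0,\mu)$, condition (7) consists of two homogeneous linear equations for $\mu\in\mathbb R^3$. Choose a nonzero solution, and apply Lemma 2 and Proposition 1. □

## 5 Chains associated with a skew-symmetric matrix

For Theorem 1 we need broken extremals for a whole open set of multipliers. Let $Q$ be an invertible skew-symmetric $6\times6$ matrix with nonzero off-diagonal entries. From now on $e_1,\dots,e_6$ is the canonical basis of $\mathbb R^6$, and

$$
h_j(x)=(Qx)_j,\qquad H_j=\ker h_j,\qquad H=\bigcup_jH_j .
$$

Note that $e_j\in H_j$. A *$j$-leg* is now an oriented segment, possibly of length zero, parallel to $e_j$ and contained in $H_j$. A *chain* is a curve built from legs in the same way as a broken extremal.

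A *descent* from $x$ is a sequence of consecutive legs, of lengths $O(\theta^k)$ for some $\theta<1$, that starts at $x$ and converges to $0$. A *loop* is a reversed descent from some point, followed by a descent from the same point.

The *area* of a chain $c$ is the matrix $S_{ij}(c)=\int_cx_i\,dx_j$. Since $h_j\,dx_j=0$ on every leg, every area satisfies

$$
\sum_iQ_{ji}S_{ij}=0,\qquad j=1,\dots,6.\tag{9}
$$

Let $E(Q)$ be the set of areas of finite concatenations of loops. Its elements are skew-symmetric. It is a vector space, because loops can be concatenated, reversed and dilated.

We work near the skew-symmetric matrix $Q^0$ defined by

$$
Q^0_{12}=1,\qquad Q^0_{1k}=1,\quad Q^0_{2k}=-1\quad(k\ge3),\qquad Q^0_{kl}=\tfrac12\quad(3\le k<l).
$$

**Proposition 2** *There is a neighbourhood $\mathcal U$ of $Q^0$, in the space of skew-symmetric matrices, such that for every $Q\in\mathcal U$:*

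*(i) every point of $H$ has a descent;*

*(ii) $E(Q)$ consists of all skew-symmetric matrices satisfying (9).*

We prepare the proof with two lemmas. For $i\ne j$ and $x\in H_i$, there is exactly one $i$-leg from $x$ to $H_j$. We call it *sliding along $e_i$ to $H_j$*. It depends linearly on $x$ and continuously on $Q$.

Let $W=H_1\cap H_2$. For $k\ge3$ define $\mathsf T_k:W\to W$ by sliding along $e_1$ to $H_k$, then along $e_k$ to $H_2$, and then along $e_2$ to $H_1$. The reversed chains realize $\mathsf T_k^{-1}$. Thus every word in the maps $\mathsf T_k^{\pm1}$ is realized by a finite chain that depends linearly on its initial point. Put $\omega(x,x')=x\cdot Qx'$.

**Lemma 3** *The matrix $Q^0$ is invertible. For $Q=Q^0$, the group $\Gamma$ generated by $\mathsf T_3,\dots,\mathsf T_6$ is dense in the symplectic group $Sp(W,\omega)$.*

**Proof** The vectors $f_k=e_k-e_1-e_2$, $3\le k\le6$, form a basis of $W$, and $\omega(f_k,f_l)=1/2$ for $k<l$. The Pfaffian of this $4\times4$ matrix is $1/4$. The plane spanned by $e_1,e_2$ is nondegenerate and $\omega$-orthogonal to $W$. Hence $Q^0$ is invertible.

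Let $x\in W$ and $s=h_k(x)=\omega(f_k,x)$. The three slides add $se_1$, $-se_k$ and $se_2$ in turn. Therefore

$$
\mathsf T_kx=x-\omega(f_k,x)f_k ,
$$

which is a symplectic transvection.

For $k<l$, the maps $\mathsf T_k$ and $\mathsf T_l$ preserve the plane $\Pi$ spanned by $f_k,f_l$, and fix its symplectic complement pointwise. On $\Pi$ their matrices are

$$
\begin{pmatrix}1&-1/2\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\1/2&1\end{pmatrix}.
$$

The product has trace $7/4$, so it is elliptic. It has infinite order, because $7/4$ is not an algebraic integer. Thus the closure $\bar\Gamma$ contains a circle subgroup of $SL(\Pi)$. The Lie algebra of this circle is maximal in $\mathfrak{sl}(\Pi)$ and is not normalized by $\mathsf T_k$. It follows that $SL(\Pi)\subset\bar\Gamma$.

Under the usual identification of $\mathfrak{sp}(W)$ with the symmetric square of $W$, the algebra $\mathfrak{sl}(\Pi)$ is spanned by $f_k^2$, $f_kf_l$ and $f_l^2$. As $k,l$ vary, these elements span $\mathfrak{sp}(W)$. Since $Sp(W)$ is connected, $\bar\Gamma=Sp(W)$. □

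**Lemma 4** *There are $C>0$ and $\theta<1$ such that, for all $Q$ near $Q^0$, every $x\in H$ has a descent whose $k$-th leg has length at most $C\theta^k|x|$.*

**Proof** Let first $Q=Q^0$. The group $Sp(W)$ is transitive on $W\setminus\{0\}$. By Lemma 3 and compactness, there is a finite set of words such that each unit vector of $W$ is sent by one of them to a vector of norm less than $1/2$. By continuity and compactness, the same words have this property for all $Q$ near $Q^0$.

At most two slides take $x$ into $W$. We then apply words from the finite set one after another, at least halving the norm each time. □

**Proof of Proposition 2** Part (i) follows from Lemma 4. The six conditions (9) are independent on skew-symmetric matrices: a relation with coefficients $d_j$ gives $(d_i+d_j)Q_{ij}=0$ for all $i\ne j$, hence $d=0$. They therefore define a space of dimension 9, and it suffices to prove that $\dim E(Q)\ge9$.

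*Step 1: the case $Q=Q^0$.* Let $R$ be a skew-symmetric matrix that annihilates $E(Q^0)$, in the sense that $\int_cRx\cdot dx=0$ for every loop $c$. For $x\in H$ we can then define

$$
F(x):=-\int_cRx'\cdot dx',\qquad c\text{ any descent from }x .
$$

This function is positively homogeneous of degree 2, and $|F(x)|\le C|x|^2$ by Lemma 4. Its increment along any finite chain is the integral of $Rx\cdot dx$. In particular, for each $\gamma\in\Gamma$, the function $F_\gamma:=F\circ\gamma-F$ is a quadratic form on $W$.

The function $F$ is continuous on $W$. Indeed, for $x,x'\in W$ and $\gamma\in\Gamma$,

$$
|F(x')-F(x)|\le|F_\gamma(x')-F_\gamma(x)|+C|\gamma x'|^2+C|\gamma x|^2 .
$$

We first choose $\gamma$ with $|\gamma x|$ small, and then let $x'\to x$.

By continuity and Lemma 3, $F\circ\gamma-F$ is a quadratic form for every $\gamma\in Sp(W)$. Average this over a unitary subgroup $U(2)\subset Sp(W)$, which is transitive on the spheres of a Euclidean norm $\|\cdot\|$. The average is $c\|x\|^2-F(x)$ for some constant $c$. Hence $F$ is a quadratic form on $W$.

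A fixed sequence of slides maps $H_j$ linearly into $W$, so $F$ is a quadratic form on each $H_j$. The $H_j$ are the coordinate hyperplanes for the coordinates $h_1,\dots,h_6$. The coefficient of each monomial $h_ih_k$ is the same on all hyperplanes on which it occurs, since it is determined by $F$ on a coordinate axis or plane. Thus $F$ is the restriction of a quadratic form on $\mathbb R^6$, which we still denote by $F$.

Differentiating along $j$-legs gives $\partial_jF=(Rx)_j$ on $H_j$. Hence there are numbers $d_j$ such that

$$
(Rx)_j=\partial_jF(x)+d_jh_j(x)\qquad\text{on }\mathbb R^6 .
$$

Taking skew-symmetric parts, we obtain $R_{ij}=\frac12(d_i+d_j)Q^0_{ij}$. The annihilator of $E(Q^0)$ thus has dimension at most 6, and $\dim E(Q^0)\ge15-6=9$.

*Step 2: perturbation.* Choose nine loops for $Q^0$ with independent areas. Fix one of them and let $\delta>0$. By discarding its two tails we obtain a finite chain whose endpoints have norm less than $\delta$, and whose area is within $\delta$ of the area of the loop.

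Merge consecutive legs having the same index, which does not change the area. The chain is then determined by its initial point, its list of indices and the signed length of its last leg, since every corner is obtained by sliding. For $Q$ close enough to $Q^0$ there is therefore a chain for $Q$ with the same indices and with vertices as close as we wish to the original ones.

Join its two ends to $0$ by the descents of Lemma 4. This gives a loop for $Q$ and changes the area by $O(\delta^2)$. If $\delta$ is small and $Q$ is close enough to $Q^0$, the nine areas obtained in this way remain independent. □

## 6 Proof of the main result

Let $N=\exp\mathfrak n$. Write the elements of $G$ as $n\exp(\sum y_jD_j)$, where

$$
n=\exp(\xi+A)\in N,\qquad\xi=\tau T+\sum_jz_jZ_j+\sum_jx_jY_j,\qquad A\in\Lambda^2U .
$$

Conjugation by $\exp(\sum y_jD_j)$ sends $T$ to $T+\sum y_jZ_j+\sum y_j^2Y_j$. Hence system (2) on $G$ reads

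$$
\dot y=v,\qquad\dot\tau=u,\qquad\dot z_j=uy_j,\qquad\dot x_j=uy_j^2,\qquad\dot A=\tfrac12\,\xi\wedge\dot\xi .\tag{10}
$$

Regard $A$ as a skew-symmetric matrix indexed by the basis of $U$. Define functions on $G$ by

$$
S_{ij}=A_{Y_iY_j}+\tfrac12x_ix_j,\qquad S'_{ij}=A_{Y_iZ_j}+\tfrac12x_iz_j .
$$

At the end of a trajectory starting at the identity, $S_{ij}=\int x_i\,dx_j$ and $S'_{ij}=\int x_i\,dz_j$.

Let $Q\in\mathcal U$. We call a trajectory of (10) that starts at the identity a *$Q$-curve* if

$$
\sum_jy_j^2h_j(x)=0\qquad\text{and}\qquad uy_jh_j(x)=0\quad(1\le j\le6)\qquad\text{a.e.}\tag{11}
$$

**Lemma 5** *Every $Q$-curve is singular.*

**Proof** The quantity $I=\frac12\int Qx\cdot dx=\frac12\sum Q_{ji}A_{Y_iY_j}(1)$ is a nonzero linear function of $A(1)$. For any variation of the controls, integration by parts and (11) give

$$
\delta I-\tfrac12\,Q\,\delta x(1)\cdot x(1)=\int_0^1Qx\cdot\delta\dot x\,dt=\int_0^1\sum_jh_j(x)\big(y_j^2\,\delta u+2uy_j\,\delta y_j\big)dt=0 .
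$$

Thus a nonzero covector annihilates the range of the derivative of the endpoint map. □

**Proposition 3** *Let $Q\in\mathcal U$. A point of $G$ is the endpoint of a $Q$-curve whenever its coordinates satisfy the fourteen equations*

$$
\begin{aligned}
&\text{(a)}\ \ \sum_iQ_{ji}S_{ij}=0\quad(1\le j\le6),&\qquad&\text{(b)}\ \ \sum_iQ_{ji}S'_{ij}=0\quad(1\le j\le6),\\
&\text{(c)}\ \ (Qx)_1=0,&&\text{(d)}\ \ \sum_jy_j^2(Qx)_j=0 .
\end{aligned}\tag{12}
$$

**Proof** Let the point be $n\exp(\sum y_jD_j)$. By (d), a $Q$-curve ending at $n$ can be prolonged to this point, by moving from $0$ to $y$ along a segment with $u=0$. It suffices therefore to reach $n$.

*Step 1: the coordinates $x$ and $S$.* Every chain starting at $0$ is the $x$-component of a $Q$-curve ending in $N$. To see this, replace each leg by the three moves in the proof of Proposition 1, with $\varphi_j(y)=y_j^2$ and $D=2$.

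By (c) and Proposition 2(i), a reversed descent $c$ leads from $0$ to $x$. The matrices $S$ and $S(c)$ have the same symmetric part, and both satisfy (9). By Proposition 2(ii), $S-S(c)$ is the area of a concatenation of loops. Traverse these loops and then $c$. We obtain a $Q$-curve ending at a point $n'\in N$ with the same coordinates $x$ and $S$ as $n$. By (11), $n'$ also satisfies (b).

Put $k=n(n')^{-1}$. Its coordinates $x_i$ and $A_{Y_iY_j}$ vanish. The group law then gives $S'(n)=S'(k)+S'(n')$, so $k$ satisfies (b). Identifying $H_j$ with a subspace of $\operatorname{span}(Y_1,\dots,Y_6)$, we conclude that $k\in\exp\mathfrak k$, where

$$
\mathfrak k:=\operatorname{span}\{T,\ Z_j,\ Z_i\wedge Z_j\}+T\wedge U+\sum_jH_j\wedge Z_j .
$$

*Step 2: the remaining coordinates.* Let $\mathcal K$ be the set of endpoints of $Q$-curves that lie in $N$ and have $x=0$. Conditions (11) involve only $x$, $y$ and $u$, so they are preserved by left translation by an element of $\mathcal K$. They are also preserved by reversal. Hence $\mathcal K$ is a group, and $n=kn'$ is the endpoint of a $Q$-curve as soon as $k\in\mathcal K$. We show that $\exp\mathfrak k\subset\mathcal K$.

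We use the following form of the Chow–Rashevskii theorem. A family of one-parameter subgroups of a Lie group generates, as an abstract group, the connected Lie subgroup whose algebra is generated by their generators.

Let $\bar n\in N$ be the endpoint of a $Q$-curve, with $U$-component $\bar\xi$ and with $x$-coordinate $\bar x\in H_j$. By Step 1, every $\bar x\in H_j$ occurs in this way. The three moves with $y=\varepsilon e_j$, $\varepsilon\in\{0,1,-1\}$, multiply the current point on the right by

$$
\exp t(T+\varepsilon Z_j+\varepsilon^2Y_j),\qquad t\in\mathbb R .
$$

They keep $x$ in $H_j$ and respect (11). The three generators span $T,Z_j,Y_j$. We can thus prolong the curve to $\bar n\exp(tV)$, for $V=T$ or $V=Z_j$.

The $x$-coordinate of this point is again $\bar x$. Running the original controls backwards therefore respects (11), and shows that

$$
\bar n\exp(tV)\,\bar n^{-1}=\exp t(V+\bar\xi\wedge V)\in\mathcal K .
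$$

Consider the Lie algebra generated by these vectors $V+\bar\xi\wedge V$. Taking for $\bar n$ the identity, we see that it contains $T$, all the $Z_j$, and their brackets. It then contains $\bar x\wedge Z_j$ and $\bar x\wedge T$ for all $\bar x\in H_j$. Since the $H_j$ span $\mathbb R^6$, it contains $\mathfrak k$. Hence $\exp\mathfrak k\subset\mathcal K$. □

For a given point of $G$, we now read (12) as fourteen homogeneous linear equations in the fifteen entries of $Q$.

**Lemma 6** *There is a point $g_0\in G$ at which the skew-symmetric solutions $Q$ of (12) are exactly the multiples of $Q^0$.*

**Proof** Write $Q_{ij}=t_{ij}Q^0_{ij}$ for $i\ne j$, with $t_{ij}=t_{ji}$. The coordinates $x$, $y$, $A_{Y_iY_j}$ $(i<j)$ and $S'_{ij}$ can be prescribed independently.

Take $x=e_6-e_1-e_2$ and $y=e_2$. Equations (c) and (d) become

$$
t_{16}=t_{12},\qquad t_{26}=t_{12}.
$$

They imply $(Qx)_6=t_{16}-t_{26}=0$. Hence $x_j(Qx)_j=0$ for all $j$, and (a) reduces to $\sum_iQ_{ji}A_{Y_iY_j}=0$.

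For $i\ne j$ take $A_{Y_iY_j}=B_{ij}/Q^0_{ji}$, where $B$ is the symmetric matrix whose nonzero entries above the diagonal are

$$
B_{12}=B_{56}=1,\qquad B_{13}=B_{23}=B_{45}=B_{46}=-1,\qquad B_{34}=2 .
$$

Then (a) reads $\sum_{i\ne j}B_{ij}t_{ij}=0$ for each $j$. This is equivalent to

$$
t_{12}=t_{13}=t_{23}=t_{34}=t_{45}=t_{46}=t_{56}.
$$

Finally, by choosing the $j$-th column of $S'$, we can make the $j$-th equation of (b) any prescribed homogeneous linear relation among the $t_{ij}$, $i\ne j$. For $j=1,\dots,6$ we prescribe, in this order,

$$
t_{14}=t_{12},\quad t_{25}=t_{12},\quad t_{35}=t_{34},\quad t_{24}=t_{34},\quad t_{15}=t_{56},\quad t_{36}=t_{56}.
$$

Together, the fourteen equations say precisely that all fifteen numbers $t_{ij}$ are equal. □

**Proof of Theorem 1** By Lemma 6, the linear system (12) has rank 14 at $g_0$. Its coefficients are continuous on $G$. At every point $g$ near $g_0$ it therefore has a solution $Q$ near $Q^0$, and hence in $\mathcal U$. By Proposition 3, $g$ is the endpoint of a $Q$-curve. By Lemma 5, this curve is singular. □
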